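\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ey}{\mathbf{e}_y}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Discontinuous optimal motions and the critical order $1/2$ in affine-quadratic optimal control problems for fractional-order systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal control problem is studied for a control-affine Caputo fractional differential equation of order $\alpha\in(0,1)$. The data are bounded, continuous, and Lipschitz in the state, the right endpoint is free, and the cost is an integral that is quadratic in the control. For $\alpha\ge 1/2$, all optimal controls satisfy an a priori bound. For $\alpha<1/2$ and a square control matrix with bounded inverse, they are locally bounded outside a closed set of zero $(1-2\alpha)$-dimensional Hausdorff measure. The main result is that this set can be nonempty. For every $\alpha<1/2$, an autonomous problem of this kind in dimension four, with real-analytic data, is constructed in which every optimal motion is discontinuous at an interior time. This property persists under autonomous perturbations of the control matrix and the running cost that are small in a weighted $C^1$ norm. In these problems, no bounded control is optimal, and the optimal value cannot be approached by a step-by-step feedback of linear growth whose gain is locally bounded before the terminal time.
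\end{abstract}

\section{Introduction}

Problems with control-affine dynamics and a quadratic control cost are the simplest nonlinear relatives of linear-quadratic problems. For ordinary differential equations with bounded Lipschitz data and a free right endpoint, their optimal controls are bounded, although no bound is imposed (see \cite{ST} for more general results of this type). This fact connects the existence theory, which works with square integrable controls, to the maximum principle, to the Hamilton--Jacobi--Bellman (HJB) equation, and to time-discrete feedback.

We ask whether the same is true for systems with a Caputo derivative of order $\alpha\in(0,1)$. Background on such systems can be found in \cite{SKM,Di}.

The linear-quadratic problem of order $\alpha>1/2$ was solved by Han, Lin, and Yong \cite{HLY} by variational methods and by Gomoyunov \cite{GLQ} by dynamic programming. The latter paper is our starting point. It observes that the formulations with bounded and with square integrable controls are no longer equivalent, because the terminal cost can make the optimal control unbounded near the terminal time $T$. This is the only singularity: the optimal strategy in \cite[Section 5]{GLQ} is linear in the history of the motion, and its gain is $O((T-t)^{\alpha-1})$. For nonlinear systems, the HJB theory of \cite{GDP,GV} assumes a compact control set, and the Gronwall inequality underlying the maximum principle of Lin and Yong \cite[Lemma 2.5]{LY} needs a coefficient that is integrable with an exponent greater than $1/\alpha$. Existence theorems obtained by the direct method, such as those of \cite{BOT}, do not provide such bounds. It is therefore important to know whether singularities remain confined to the terminal time when the control matrix depends on the state.

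We drop the terminal cost, so that the known source of singularities is absent, and consider bounded data that are Lipschitz in the state. The answer changes exactly at $\alpha=1/2$. For $\alpha\ge1/2$, all optimal controls satisfy an a priori bound (Theorem \ref{th_bound}), and the theory for compact control sets applies. For $\alpha<1/2$ and a square control matrix with bounded inverse, the singular times form a closed set of zero $(1-2\alpha)$-dimensional Hausdorff measure (Theorem \ref{th_partial}). Our main result, Theorem \ref{th_main}, is that singular times do occur for every $\alpha<1/2$. There is an autonomous problem in $\R^4$, with real-analytic data and a uniformly positive definite control matrix, in which \emph{every optimal motion is discontinuous at an interior time}. The same holds for all autonomous driftless problems that are close to it in a weighted $C^1$ norm. In these problems, no strategy with a growth bound of the type obtained in \cite{GLQ} is optimal (Corollary \ref{cor_feedback}).

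Several comments on these results and their origins are in order.

(i) A jump has a Caputo derivative proportional to $t^{-\alpha}$, so it has finite cost exactly when $\alpha<1/2$. This alone does not make discontinuities optimal. If the control matrix does not depend on the state, optimal controls are bounded for every order (Remark \ref{rem_const}).

(ii) Theorem \ref{th_main} concerns a functional $\int\bigl(\frac12\langle {}^C\!D^\alpha x,h(x)^{-1}\,{}^C\!D^\alpha x\rangle+q(x)\bigr)\rd t$ with an analytic, uniformly elliptic matrix $h$. It thus gives a negative answer to the analogue of Hilbert's nineteenth problem for these functionals of one variable. The closest classical results are Morrey's regularity theorem in dimension two \cite{Mo}, the discontinuous solutions of De Giorgi \cite{DG} and Giusti and Miranda \cite{GM} in higher dimensions, and the partial regularity theory of Giaquinta and Giusti \cite{GG}. The number $1/\alpha$ plays the role of the dimension. On the line, Millot, Sire, and Yu \cite{MSY} proved that minimizing fractional harmonic maps of order less than $1/2$ have a locally finite singular set, and asked whether it can be nonempty. Their functional is different, and we do not address that question.

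(iii) Theorems \ref{th_bound} and \ref{th_partial} are proved by adapting familiar comparison arguments. In particular, we use hole filling \cite{Wi} and the iteration scheme of \cite{GG}.

(iv) The proof of Theorem \ref{th_main} is indirect, and no singular solution is written down. The cost forces an optimal motion to leave a thin tube. If the control were bounded, two identities would determine the sign of one adjoint variable at the exit time. They are nonlocal forms of the Du Bois-Reymond and Noether identities, and the first contains the factor $1-2\alpha$. The control matrix is arranged so that this sign makes the exit impossible.

Section \ref{sec_not} fixes the notation, and Section \ref{sec_problem} states the problem. The regularity theorems are in Section \ref{sec_reg}, and the example is constructed in Section \ref{sec_main}. Section \ref{sec_concl} lists some remaining questions. Technical proofs are collected in Appendices \ref{app_A}, \ref{app_B}, and \ref{app_C}.

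\section{Notation}\label{sec_not}

We write $|\cdot|$ for Euclidean and operator norms and for the Lebesgue measure of a set, $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $\|\cdot\|_r$ for the $L_r$ norm, and $\one_E$ for the indicator of $E$. The relations $A\lesssim B$ and $A=O(B)$ mean $A\le CB$ and $|A|\le CB$, respectively. Unless stated otherwise, positive constants $C$ and $c$ depend only on the data of the problem.

For $T>0$ and $\alpha\in(0,1)$, put
\[
k(t)\doteq\frac{t^{\alpha-1}}{\Gamma(\alpha)},\qquad
(\I v)(t)\doteq\int_0^t k(t-s)v(s)\rd s,\qquad
(\I^*g)(t)\doteq\int_t^T k(\tau-t)g(\tau)\rd\tau .
\]
For $v\in L_1$, the relations ${}^C\!D^\alpha x=v$ and $x(0)=x_0$ are understood as $x=x_0+\I v$ almost everywhere. We extend $x$ by $x_0$ to $(-\infty,0)$ and $v$ by zero outside $[0,T]$. If $v$ is bounded, then $x$ is continuous.

For $a\in[0,T)$, the free continuation of the history on $[0,a]$ is
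\[
x^a(t)\doteq x_0+\int_0^a k(t-s)v(s)\rd s\qquad\forall t\in(a,T].
\]
It is an average of the past values of $x$:
\begin{equation}\label{poisson}
x^a(t)=\int_{-\infty}^a\mathcal P_a(t,s)x(s)\rd s,\qquad
\mathcal P_a(t,s)\doteq\frac{\sin\pi\alpha}{\pi}\frac{(t-a)^\alpha}{(a-s)^\alpha(t-s)},\qquad
\int_{-\infty}^a\mathcal P_a(t,s)\rd s=1 .
\end{equation}
We also use the following extremum principle. If $v$ is scalar and continuous, $X=\I v$, and $X(t_1)=\max_{[0,t_1]}X>0$, then
\begin{equation}\label{extremum}
v(t_1)\ge\frac{X(t_1)}{\Gamma(1-\alpha)\,t_1^\alpha}.
\end{equation}
Both facts are classical. Short proofs are given in Appendix \ref{app_C}.

\section{Fractional affine-quadratic optimal control problem (FAQOCP)}\label{sec_problem}

Let functions $f$, $B$, and $q$ be defined on $[0,T]\times\R^n$ and take values in $\R^n$, $\R^{n\times m}$, and $\R$, respectively. Throughout the paper, they are bounded, continuous, and Lipschitz in $x$ uniformly in $t$. We consider the \emph{dynamical system}
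\begin{equation}\label{system}
({}^C\!D^\alpha x)(t)=f(t,x(t))+B(t,x(t))u(t),\qquad x(0)=x_0,
\end{equation}
and the \emph{cost functional}
\begin{equation}\label{cost}
J(x,u)\doteq\int_0^T\Bigl(q(t,x(t))+\tfrac12|u(t)|^2\Bigr)\rd t .
\end{equation}
A \emph{process} is a pair consisting of a \emph{motion} $x\in L_2$ and a \emph{control} $u\in L_2$ that satisfies \eqref{system}. The FAQOCP is to minimize $J$ over all processes. We denote the infimum by $\rho$. By the contraction principle, a bounded control generates exactly one motion, and this motion is continuous. Here and below, boundedness of a control means essential boundedness.

\begin{proposition}\label{pr_exist}
Every sequence of processes $(x_j,u_j)$ with $\sup_j\|u_j\|_2<\infty$ has a subsequence along which $x_j\to x$ and $u_j\rightharpoonup u$ in $L_2$, where $(x,u)$ is a process and $J(x,u)\le\liminf J(x_j,u_j)$. In particular, an optimal process exists, and every $u\in L_2$ is the control of some process.
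\end{proposition}

\begin{proof}
The operator $\I$ is compact on $L_2$. Hence, along a subsequence, $u_j\rightharpoonup u$, and $x_j\to x$ in $L_2$ and almost everywhere. By dominated convergence, $B(\cdot,x_j)^\top\psi\to B(\cdot,x)^\top\psi$ in $L_2$ for each $\psi\in L_2$, so $B(\cdot,x_j)u_j\rightharpoonup B(\cdot,x)u$. We can now pass to the limit in \eqref{system} and use weak lower semicontinuity of the norm. The last assertion follows by taking a minimizing sequence and the truncations of $u$, respectively.
\end{proof}

We call the problem \emph{nondegenerate} if $m=n$ and $B$ has a bounded inverse. In this case, processes correspond bijectively to functions $v={}^C\!D^\alpha x\in L_2$, and
\begin{equation}\label{lagr}
J=\int_0^T L(t,x(t),v(t))\rd t,\qquad
L(t,x,v)\doteq q(t,x)+\tfrac12\bigl|B(t,x)^{-1}(v-f(t,x))\bigr|^2 .
\end{equation}
Truncating $v$ and using dominated convergence, we see that in a nondegenerate problem the infimum of $J$ over bounded controls equals $\rho$.

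The \emph{singular set} $\Sigma$ of a process consists of the times $t\in[0,T]$ such that $u$ is unbounded in every neighbourhood of $t$. This set is closed, and it is empty exactly when $u$ is bounded. We say that $x$ is \emph{discontinuous} at $t_0\in(0,T)$ if its essential oscillation on $(t_0-\ell,t_0+\ell)$ does not tend to zero as $\ell\to0^+$. Such a discontinuity cannot be removed by changing $x$ on a null set.

\section{Regularity of optimal controls}\label{sec_reg}

\subsection{Orders $\alpha\ge1/2$}

\begin{theorem}\label{th_bound}
Let $\alpha\in[1/2,1)$. There is a number $M$, depending only on $\alpha$, $T$, and the bounds and Lipschitz constants of $f$, $B$, and $q$, such that every optimal control satisfies $|u(t)|\le M$ for a.e. $t$.
\end{theorem}

\begin{proof}
Let $(x,u)$ be optimal. Comparison with the zero control gives $\|u\|_2\lesssim1$. For a measurable set $E\subset[0,T]$, take a process $(\tilde x,u-u\one_E)$ and put $X\doteq|x-\tilde x|$. The equation and optimality give
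\begin{equation}\label{compare}
X\le C\,\I\bigl((1+|u|)X+|u|\one_E\bigr),\qquad \int_E|u|^2\rd t\lesssim\|X\|_1 .
\end{equation}
Since $k(t)\lesssim t^{-1/2}$, the operator $\I$ is bounded from $L_{8/5}$ to $L_8$ by the Hardy--Littlewood theorem \cite[Theorem 3.5]{SKM}, and from $L_1$ to $L_{5/3}$ by Young's inequality. In particular, $X\in L_8$.

Proposition \ref{pr_gronwall} with $(r,s,\gamma)=(8,8/5,2)$ yields
\[
\|u\one_E\|_2^2\lesssim\|u\one_E\|_{8/5}\le\|u\one_E\|_2|E|^{1/8}.
\]
For $E=\{|u|>N\}$, this implies $|E|\lesssim N^{-8/3}$, and therefore $\|u\|_{5/2}\lesssim1$. We apply Proposition \ref{pr_gronwall} again, now with $(r,s,\gamma)=(5/3,1,5/2)$, and obtain from \eqref{compare} that $\int_E|u|^2\rd t\le M\int_E|u|\rd t$ for all $E$. The choice $E=\{|u|>M\}$ completes the proof.
\end{proof}

The proof and the constant are unchanged if $[0,T]$ is replaced by $[t,T]$ and $x_0$ by a continuous free term. Thus, for $\alpha\ge1/2$, the constraint $|u|\le M$ does not affect the value functional at any position (time and history) in the sense of \cite{GDP}. By \cite[Corollary 5.2]{GV}, which covers compact control sets and continuous data that are locally Lipschitz and of linear growth in $x$, this functional is the unique viscosity solution, as defined there, of the HJB equation with zero terminal data and the Hamiltonian
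\[
\min_{|u|\le M}\bigl(\langle s,f(t,x)+B(t,x)u\rangle+q(t,x)+\tfrac12|u|^2\bigr).
\]

\begin{remark}\label{rem_const}
If $B$ does not depend on $x$, the factor $1+|u|$ in \eqref{compare} is absent. The last step of the proof then works with $s=1$ and $r>1$ close to $1$, so the conclusion holds for every $\alpha\in(0,1)$.
\end{remark}

\subsection{Orders $\alpha<1/2$}\label{sub_partial}

\begin{theorem}\label{th_partial}
Let $\alpha\in(0,1/2)$, let the problem be nondegenerate, and let $(x,u)$ be an optimal process with $v={}^C\!D^\alpha x$. Then:

{\rm(i)} a time $t_0\in[0,T]$ lies outside $\Sigma$ if and only if $\int_{t_0-\ell}^{t_0+\ell}|v|\rd t=o(\ell^{1-\alpha})$ as $\ell\to0^+$;

{\rm(ii)} the $(1-2\alpha)$-dimensional Hausdorff measure of $\Sigma$ is zero, and $T\notin\Sigma$;

{\rm(iii)} a time $t_0\in(0,T)$ belongs to $\Sigma$ if and only if $x$ is discontinuous at $t_0$.
\end{theorem}

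The proof is given in Appendix \ref{app_A}.

\begin{remark}
Without nondegeneracy, singular optimal processes can arise for a trivial reason. Let $\alpha<1/2$, $T=n=m=1$, $f=0$, $B=\sin x$, $q=N\cos^2x$, and $x_0=0$. Every bounded control gives $x\equiv0$ and $J\ge N$, whereas the process $x=\pi/2$, $u=\pi t^{-\alpha}/(2\Gamma(1-\alpha))$ has a cost independent of $N$. As noted after \eqref{lagr}, no such gap is possible in a nondegenerate problem.
\end{remark}

\section{Discontinuous optimal motions}\label{sec_main}

In this section, $\alpha\in(0,1/2)$, $T=1$, $n=m=4$, and $f=0$. We write
\[
x=(y,\xi,z)\in\R\times\R^2\times\R,\qquad \hat x\doteq(y,\xi),\qquad \ey\doteq(1,0,0,0).
\]
Our main result is the following.

\begin{theorem}\label{th_main}
For every $\alpha\in(0,1/2)$, there exist a number $\eta>0$ and real-analytic functions $B^\circ\colon\R^4\to\R^{4\times4}$ and $q^\circ\colon\R^4\to[0,\infty)$ with the following properties. Both functions and each of their derivatives are bounded, and $B^\circ$ is symmetric and uniformly positive definite. If $|x_0|\le\eta$ and time-independent $C^1$ functions $B$ and $q$ satisfy
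\begin{equation}\label{near}
|B-B^\circ|+|D(B-B^\circ)|+|q-q^\circ|+|D(q-q^\circ)|\le\eta e^{-|\hat x|}\qquad\forall x\in\R^4,
\end{equation}
then the FAQOCP is nondegenerate, and every optimal process has $\varnothing\ne\Sigma\subset(0,1)$. In particular, every optimal motion is discontinuous at some time in $(0,1)$.
\end{theorem}

We recall the feedback procedure used in \cite[Section 5]{GLQ}. A positional strategy $U$ assigns a control value to each time $t<1$ and each history $w$ on $[0,t]$. Given a partition $\{\tau_j\}$ of an interval $[0,\vartheta]$ with $\vartheta<1$, one applies the control $U(\tau_j,x|_{[0,\tau_j]})$ on $[\tau_j,\tau_{j+1})$ and the zero control on $[\vartheta,1]$.

\begin{corollary}\label{cor_feedback}
In every problem from Theorem \ref{th_main}, the infimum of $J$ over bounded controls equals $\rho$ and is not attained. Moreover, suppose that a positional strategy satisfies
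\[
|U(t,w)|\le\mu_U(t)\Bigl(1+\max_{[0,t]}|w|\Bigr)
\]
with a nondecreasing function $\mu_U\colon[0,1)\to[0,\infty)$. Then there is $\varepsilon>0$ such that $J\ge\rho+\varepsilon$ for all processes generated by $U$, whatever $\vartheta$ and the partition are.
\end{corollary}

Both statements are proved in Section \ref{sub_proof}.

\subsection{Construction of the data}\label{sub_constr}

We identify $\R^2$ with $\mathbb C$, keeping the real inner product. For a vector such as $p\in\R^4$, the symbols $p_y$, $p_\xi$, $p_z$, and $\hat p$ denote its components. Subscripts of scalar functions denote partial derivatives.

Let $\delta>0$ be a small parameter, and put
\begin{gather*}
\Lambda\doteq48\ln(1/\delta),\qquad \sigma(y)\doteq(1+e^{-y})^{-1},\qquad
\lambda(y)\doteq\delta^{48}+\sigma(y-\Lambda),\qquad \chi(y)\doteq\sigma'(\delta y),\\
F(\xi,z)\doteq e^{-\delta^2|\xi|^2}\langle\xi,ie^{iz}\rangle,\qquad
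G(x)\doteq1+\delta\sigma(\delta y)+\delta^6\chi(y)F(\xi,z).
\end{gather*}
Define a symmetric matrix $h^\circ(x)$ by
\begin{equation}\label{h0}
\langle p,h^\circ(x)p\rangle\doteq G(x)\Bigl[\lambda(y)\bigl(|\hat p|^2+2\delta^3\chi(y)p_y\langle e^{iz},p_\xi\rangle\bigr)+p_z^2-2\delta^{31}e^{-|\hat x|^2}p_z\langle\hat x,\hat p\rangle\Bigr],
\end{equation}
and set $B^\circ\doteq(h^\circ)^{1/2}$ and $q^\circ(x)\doteq\Lambda^3\sigma(\Lambda-y)$.

The parts of this construction have the following roles. The functions $q^\circ$ and $\lambda$ make it profitable to reach $y\ge2\Lambda$. The terms with $\delta^3$ and $\delta^6$ will make the adjoint variable $p_z$ positive. When $p_z>0$, the last term of \eqref{h0} pushes $\hat x$ towards the origin.

\emph{In the rest of this section and in Appendix \ref{app_B}, constants depend only on $\alpha$ unless they carry the subscript $\delta$, and $\delta$ is sufficiently small depending on $\alpha$.} We write $A\lessapprox B$ if $A\le\Lambda^CB$ for some such constant $C$. Note that $\Lambda^C\delta^c\to0$ as $\delta\to0^+$.

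We put $h\doteq BB^\top$ and assume that
\begin{equation}\label{near2}
|h-h^\circ|+|D(h-h^\circ)|+|q-q^\circ|+|D(q-q^\circ)|\le\delta^{60}e^{-|\hat x|},\qquad |x_0|\le\delta^{60}.
\end{equation}
Once $\delta$ is fixed, this follows from the hypotheses of Theorem \ref{th_main} if $\eta$ is small. The Lagrangian \eqref{lagr} is $L(x,v)=q(x)+\frac12\langle v,h(x)^{-1}v\rangle$. For $x,p\in\R^4$, we denote
\begin{equation}\label{quantities}
v\doteq h(x)p,\quad H\doteq\tfrac12\langle p,h(x)p\rangle,\quad g\doteq H_x-q_x,\quad \mu\doteq H+\Lambda^3,\quad\beta\doteq\delta+\min\{1,\delta|\hat x|\}.
\end{equation}
Then $L(x,v)=H+q$ and $L_x(x,v)=-g$.

\begin{proposition}\label{pr_struct}
The following relations hold for all $x,p\in\R^4$.

{\rm(i)} $2H=(1+O(\delta))(\lambda|\hat p|^2+p_z^2)$. Consequently, $h\ge\frac12\delta^{48}$ as a quadratic form, $2H\ge(1-C\delta)|v|^2$, and, if $y\ge2\Lambda$, also $2H\le(1+C\delta)|v|^2$.

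{\rm(ii)} $\delta^2\chi H\lesssim g_y\lesssim\mu$, \ $|g_\xi|\lesssim\delta^4g_y$, \ $|g_z|\lesssim\delta g_y$, \ and $|g|\le C_\delta(1+\chi H)$.

{\rm(iii)} $g_\xi=\frac14\delta^6\bigl(Hie^{iz}+O(\beta\mu)\bigr)$ \ and \ $g_z=\langle p_\xi,iv_\xi\rangle-\langle g_\xi,i\xi\rangle+O(\delta^{12}\mu)$.

{\rm(iv)} $v_z=Gp_z+O(\delta^{31}|p|)$, and
\[
\hat v=G\lambda\bigl(p_y+\delta^3\chi\langle e^{iz},p_\xi\rangle,\ p_\xi+\delta^3\chi p_ye^{iz}\bigr)-\delta^{31}Ge^{-|\hat x|^2}p_z\hat x+O(\delta^{60}|p|).
\]
\end{proposition}

The computation is carried out in Appendix \ref{app_B}. By (i), the problem is nondegenerate, and $B^\circ$ and $q^\circ$ have the regularity stated in Theorem \ref{th_main}. Integrating $L_x=-g$ along a segment and using (ii), we get
\begin{equation}\label{monotone}
L(x+\Delta,v)\le L(x,v)\qquad\text{whenever }\Delta_y\ge|\Delta_\xi|+|\Delta_z| .
\end{equation}

\subsection{Necessary optimality conditions}

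Fix an optimal process, and put $v\doteq{}^C\!D^\alpha x$ and $p\doteq h(x)^{-1}v$. From now on, the quantities \eqref{quantities} are evaluated along this process. In particular, $H(t)=\frac12|u(t)|^2$. We also put
\[
\Phi\doteq\I^*\mu
\]
and extend $H$, $\mu$, and $\Phi$ by zero outside $[0,1]$. The competitor with derivative $3\Lambda t^{-\alpha}\ey/\Gamma(1-\alpha)\in L_2$ equals $x_0+3\Lambda\ey$ for $t>0$. Hence,
\begin{equation}\label{total}
\rho\lesssim\Lambda^2,\qquad\int_0^1H\rd t\lesssim\Lambda^2 .
\end{equation}

\begin{proposition}\label{pr_adjoint}
We have $p=\I^*g$ almost everywhere. Moreover, almost everywhere,
\begin{gather}
0\le p_y\lesssim\Phi,\qquad|p_\xi|\lesssim\delta^4p_y,\qquad|p_z|\lesssim\delta p_y,\label{cone}\\
|v|\lesssim\lambda(y)p_y+\delta\Phi\lesssim\Phi,\qquad|v_z|\lesssim\delta\Phi,\qquad
v_\xi=\tfrac14\delta^3\bigl(\lambda(y)p_ye^{iz}+O(\beta\Phi)\bigr).\label{vel}
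\end{gather}
\end{proposition}

\begin{proof}
Replace $v$ by $v+\theta\psi$ with $\psi$ bounded. Since $\I\psi$ is bounded and $|L_x|\le C_\delta(1+|v|^2)$, we may differentiate the cost at $\theta=0$. This gives $\int\langle p,\psi\rangle\rd t=\int\langle g,\I\psi\rangle\rd t$, so $p=\I^*g$. As $k>0$, Proposition \ref{pr_struct}(ii) implies \eqref{cone}. Then \eqref{vel} follows from Proposition \ref{pr_struct}(iv) and the relation $G\chi=\frac14+O(\beta)$.
\end{proof}

If $u$ is bounded, then $g$ is bounded, so $p$ and $v$ can be taken continuous and the relations above hold everywhere.

\begin{proposition}\label{pr_inner}
Suppose that $u$ is bounded. For a nonnegative $\varphi\in L_1(0,1)$, let $\bar\varphi(s,\tau)$ be the mean of $\varphi$ over $[s,\tau]$. Then
\begin{equation}\label{inner}
\int_0^1\varphi\mu\rd t\lesssim\iint_{s<\tau}k(\tau-s)\,|\varphi(s)-\bar\varphi(s,\tau)|\,|v(s)|\,\mu(\tau)\rd s\rd\tau+\Lambda^3\|\varphi\|_1 .
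\end{equation}
\end{proposition}

\begin{proof}
First let $\varphi$ be a bounded function with zero integral. For small $|\theta|$, the map $\psi_\theta(t)\doteq t+\theta\int_0^t\varphi(s)\rd s$ is a bi-Lipschitz homeomorphism of $[0,1]$. Consider the process with derivative $v\circ\psi_\theta^{-1}$. Its state at the time $\psi_\theta(\tau)$ is
\[
X_\theta(\tau)\doteq x_0+\int_0^\tau k(\tau-s)\bigl(1+\theta\bar\varphi(s,\tau)\bigr)^{\alpha-1}(1+\theta\varphi(s))v(s)\rd s,
\]
and its cost is $\int_0^1L(X_\theta,v)(1+\theta\varphi)\rd\tau$. The derivative at $\theta=0$ vanishes, that is,
\[
\int_0^1\varphi(H+q)\rd t=\iint_{s<\tau}k(\tau-s)\bigl(\varphi(s)-(1-\alpha)\bar\varphi(s,\tau)\bigr)\langle v(s),g(\tau)\rangle\rd s\rd\tau .
\]
Since $p=\I^*g$ and $\langle v,p\rangle=2H$, we have $\iint_{s<\tau}k(\tau-s)\varphi(s)\langle v(s),g(\tau)\rangle\rd s\rd\tau=2\int\varphi H\rd t$. Therefore,
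\begin{equation}\label{identity}
\int_0^1\varphi\bigl((1-2\alpha)H+q-c_0\bigr)\rd t=(1-\alpha)\iint_{s<\tau}k(\tau-s)\bigl(\varphi(s)-\bar\varphi(s,\tau)\bigr)\langle v(s),g(\tau)\rangle\rd s\rd\tau ,
\end{equation}
where we may choose $c_0\doteq\int_0^1((1-2\alpha)H+q)\rd t=O(\Lambda^3)$. With this choice, both sides vanish for constant $\varphi$. Both sides are also continuous in $\varphi\in L_1$, because $v$ and $g$ are bounded. So \eqref{identity} holds for all $\varphi\in L_1$. It remains to use $1-2\alpha>0$, $|q|\lesssim\Lambda^3$, and $|g|\lesssim\mu$.
\end{proof}

\subsection{Estimates on all time scales}

The ellipticity ratio of $h$ is a power of $1/\delta$. The constants in the next two lemmas are only powers of $\ln(1/\delta)$, and they do not depend on the assumed bound for $u$.

\begin{lemma}\label{lem_morrey}
If $u$ is bounded, then $\int_\Omega\mu\rd t\lesssim\Lambda^3|\Omega|^{1-2\alpha}$ for every interval $\Omega$.
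\end{lemma}

\begin{proof}
We first show that $y>-\Lambda$. At a first time when $y=-\Lambda$, inequality \eqref{extremum} would give $v_y<0$. However, Proposition \ref{pr_struct}(iv), \eqref{cone}, and $\Lambda e^{-\Lambda^2}\le\delta^{60}$ give $v_y\ge(\frac12\delta^{48}-C\delta^{60})p_y\ge0$ at that time. By \eqref{poisson}, we also have $y^a\ge-\Lambda$ for all $a$.

Fix $a\in[0,1)$ and write $E(\ell)\doteq\int_a^{a+\ell}H\rd t$. Let $\ell\le1$ and $\kappa\ge2$, and put
\begin{gather*}
\Omega_1\doteq(a,a+\ell],\qquad\Omega_2\doteq(a+\ell,a+\kappa\ell),\qquad A\doteq\int_{\Omega_1}|v|\rd t,\\
\psi_1(t)\doteq\frac{3\Lambda\,\one_{\Omega_1\cup\Omega_2}(t)}{\Gamma(1-\alpha)(t-a)^\alpha},\qquad
\psi_2\doteq\frac{3A}{(\kappa-1)\ell}\one_{\Omega_2}.
\end{gather*}
Define a competitor on $[0,1]$ by $\tilde v\doteq\psi_1\ey$ on $\Omega_1$, $\tilde v\doteq(|v_y|+\psi_1+\psi_2,v_\xi,v_z)$ on $\Omega_2$, and $\tilde v\doteq v$ elsewhere. On $\Omega_1\cup\Omega_2$, its motion $\tilde x$ satisfies $\tilde y\ge y^a+\I\psi_1\ge2\Lambda$. For $t>a+\kappa\ell$, monotonicity of $k$ shows that $\Delta\doteq\tilde x(t)-x(t)$ satisfies
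\[
\Delta_y\ge(3A-A)\,k(t-a-\ell)\ge|\Delta_\xi|+|\Delta_z| .
\]
By \eqref{monotone}, the cost after the time $a+\kappa\ell$ does not increase. Optimality and Proposition \ref{pr_struct}(i) now give
\[
E(\kappa\ell)\le\frac{1+C\delta}{2}\bigl\||v|\one_{\Omega_2}+\psi_1+\psi_2\bigr\|_2^2+C\kappa\Lambda^3\ell,\qquad
\frac12\|v\one_{\Omega_2}\|_2^2\le(1+C\delta)\bigl(E(\kappa\ell)-E(\ell)\bigr).
\]
Consequently,
\[
E(\ell)\lesssim\delta E(\kappa\ell)+(\|\psi_1\|_2+\|\psi_2\|_2)E(\kappa\ell)^{1/2}+\|\psi_1\|_2^2+\|\psi_2\|_2^2+\kappa\Lambda^3\ell .
\]
Here $\|\psi_1\|_2^2\lesssim\Lambda^2(\kappa\ell)^{1-2\alpha}$ and $\|\psi_2\|_2^2\lesssim E(\ell)/\kappa$. By Young's inequality,
\[
E(\ell)\le C_*(\delta+\kappa^{-1})E(\kappa\ell)+C\kappa^2\Lambda^3\ell^{1-2\alpha},
\]
with constants independent of $\kappa$. Choose $\kappa$ so that $4C_*\le\kappa^{2\alpha}$, and let $\delta\le1/\kappa$. Then $\tilde E(\ell)\doteq\ell^{2\alpha-1}E(\ell)$ satisfies $\tilde E(\ell)\le\frac12\tilde E(\kappa\ell)+C\Lambda^3$ for $\ell\le1$. For $\ell\ge1$, we have $\tilde E(\ell)\lesssim\Lambda^2$ by \eqref{total}. Iteration gives $\tilde E\lesssim\Lambda^3$, which proves the lemma.
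\end{proof}

\begin{lemma}\label{lem_potential}
If $u$ is bounded, then, for every interval $\Omega$, every $t\in[0,1]$, and every $b>0$,
\begin{equation}\label{potential}
\int_\Omega\Phi^2\rd s\lessapprox|\Omega|^{1-2\alpha},\qquad
\int_\Omega\Phi\rd s\lessapprox|\Omega|^{1-\alpha},\qquad
\int_0^t\frac{\Phi(s)\rd s}{(t-s+b)^{2-\alpha}}\lessapprox\frac1b .
\end{equation}
\end{lemma}

\begin{proof}
Fix $t\in[0,1]$, take $\varphi(s)\doteq|s-t|^{\alpha-1}$, and put $W\doteq\int\varphi\mu\rd s<\infty$. For $s<\tau$ and $R\doteq\max\{|s-t|,|\tau-t|\}$, we claim that
\[
k(\tau-s)|\varphi(s)-\bar\varphi(s,\tau)|\lesssim\varphi(s)R^{\alpha-1}.
\]
Indeed, if $\tau-s\le R/2$, then $|\varphi'|\lesssim R^{\alpha-2}$ on $[s,\tau]$. Otherwise, both $k(\tau-s)$ and $\bar\varphi(s,\tau)$ are $O(R^{\alpha-1})$. In either case the claim follows from $R^{\alpha-1}\le\varphi(s)$.

For $\ell>0$, the integral $\int\max\{\ell,|\tau-t|\}^{\alpha-1}\mu(\tau)\rd\tau$ is at most $W$, and it is $\lessapprox\ell^{-\alpha}$ by Lemma \ref{lem_morrey}. Hence, it is $\lessapprox W^{1/2}\ell^{-\alpha/2}$. Since $|v|^2\lesssim\mu$, the mean of $|v|$ over $(t-\ell,t+\ell)$ is $\lessapprox\min\{\mathcal Mv(t),\ell^{-\alpha}\}$, where $\mathcal M$ is the Hardy--Littlewood maximal operator. Splitting the integral in \eqref{inner} according to the dyadic size of $|s-t|$, we obtain
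\[
W\lessapprox1+W^{1/2}\sum_{\ell\in2^{\mathbb Z}}\ell^{\alpha/2}\min\{\mathcal Mv(t),\ell^{-\alpha}\}\lessapprox1+\bigl(W\,\mathcal Mv(t)\bigr)^{1/2}.
\]
Thus, $\Phi(t)\lesssim W\lessapprox1+\mathcal Mv(t)$.

Let $3\Omega$ be the concentric interval of triple length. On $\Omega$, we have $\mathcal Mv\lessapprox\mathcal M(v\one_{3\Omega})+|\Omega|^{-\alpha}$. Boundedness of $\mathcal M$ on $L_2$ and Lemma \ref{lem_morrey} give the first estimate in \eqref{potential}. The second follows by the Cauchy--Schwarz inequality, and the third by dyadic summation.
\end{proof}

\subsection{Sign of the adjoint variable}

\begin{lemma}\label{lem_sign}
Suppose that $u$ is bounded, that $|\hat x|\le\delta^6$ on $[0,t_1]$, and that $P\doteq\Phi(t_1)\ge1/\delta$. Then $p_z(t_1)\ge c\,\delta^9P$.
\end{lemma}

\begin{proof}
Put $\varphi(s)\doteq k(s-t_1)$ for $s>t_1$ and $\varphi(s)\doteq0$ otherwise, so that $P=\int\varphi\mu\rd s$. On the triangle $t_1<s<\tau<1$, define
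\[
K(s,\tau)\doteq k(\tau-s)(\varphi(s)-\varphi(\tau)),\qquad \mathrm d\nu\doteq K(s,\tau)\Phi(s)\mu(\tau)\rd s\rd\tau .
\]
All double integrals below are over this triangle. Considering separately the cases $\tau-t_1\ge2(s-t_1)$ and $\tau-t_1<2(s-t_1)$, we find
\begin{equation}\label{K}
0\le K(s,\tau)\lesssim\varphi(s)\varphi(\tau).
\end{equation}
We write $o(P)$ for any quantity whose absolute value is $\lessapprox\delta^cP$.

\emph{Step 1. The measure $\nu$ is concentrated at the scale $r\doteq P^{-1/\alpha}$.}
Let $Z(b)\doteq\int_{t_1}^{t_1+b}\varphi\Phi\rd s$. For $\tau>t_1$, we have
\[
\int_{t_1}^{\min\{\tau,t_1+b\}}\varphi(s)k(\tau-s)\rd s\lesssim b^\alpha\varphi(\tau),
\]
so Fubini's theorem gives $Z(b)\lesssim b^\alpha P=(b/r)^\alpha$. Also, $Z(2b)-Z(b)\lessapprox1$ by \eqref{potential}. Hence, $Z(b)\lessapprox(b/r)^{\alpha/2}$ for all $b>0$. By \eqref{K} and Lemma \ref{lem_morrey}, for every $b>0$,
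\begin{equation}\label{tails}
\begin{split}
\nu\{s-t_1\le b\}&\lesssim Z(b)P\lessapprox(b/r)^{\alpha/2}P,\\
\nu\{\tau-t_1\ge b\}&\lessapprox\sum_{j\ge0}(2^jb)^{-\alpha}(2^jb/r)^{\alpha/2}\lesssim(r/b)^{\alpha/2}P .
\end{split}
\end{equation}
Taking $b=r$ shows that the total mass of $\nu$ is $\lessapprox P$. In addition,
\begin{equation}\label{lowerorder}
\Lambda^3\iint K(s,\tau)\Phi(s)\rd s\rd\tau\lessapprox Z(1)\lessapprox P^{1/2}=o(P).
\end{equation}

\emph{Step 2. The angle $z$ is almost constant with respect to $\nu$.}
Put
\[
\omega(s,\tau)\doteq\min\{1,|z(\tau)-z(s)|\}+\beta(s)+\beta(\tau).
\]
We claim that
\begin{equation}\label{phase}
\iint\omega\rd\nu=o(P).
\end{equation}
Let $\theta\doteq\delta^{1/8}$ and $\ell\doteq r/\theta$. Since $\omega\lesssim1$, estimates \eqref{tails} allow us to restrict the integral to the set $\mathcal D\doteq\{\theta r<s-t_1<\tau-t_1<\ell\}$.

Put $\Omega\doteq(t_1-\ell,t_1+\ell)\cap[0,1]$ and $Y\doteq1+\I(\Phi\one_\Omega)$. By \eqref{poisson}, $|\hat x^{t_1}|\le\delta^6$. Together with \eqref{vel}, this gives $|\hat x(t)|\lesssim Y(t)$ for $t\in\Omega$ with $t>t_1$. For $(s,\tau)\in\mathcal D$, the bound $|v_z|\lesssim\delta\Phi$ gives
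\[
|z(\tau)-z(s)|\lesssim\delta\Bigl(Y(s)+Y(\tau)+\ell\int_0^{t_1}\frac{\Phi(t)\rd t}{(t_1-t+\ell)^{2-\alpha}}\Bigr),
\]
where the last term accounts for the times before $t_1-\ell$. By \eqref{potential}, it follows that $\omega\lessapprox\delta(Y(s)+Y(\tau))$ on $\mathcal D$. Next, Fubini's theorem and Young's convolution inequality yield, respectively,
\[
\int_\Omega\mu Y\rd t\le\int_\Omega(\mu+\Phi^2)\rd t\lessapprox\ell^{1-2\alpha},\qquad
\int_\Omega\Phi Y\rd t\lesssim\int_\Omega(\Phi+\ell^\alpha\Phi^2)\rd t\lessapprox\ell^{1-\alpha}.
\]
Since $K\lesssim(\theta r)^{2\alpha-2}$ on $\mathcal D$, we conclude that
\[
\iint_{\mathcal D}\omega\rd\nu\lessapprox\delta(\theta r)^{2\alpha-2}\ell^{2-3\alpha}\le\delta\theta^{-4}P=\delta^{1/2}P .
\]
This proves \eqref{phase}.

\emph{Step 3. A lower bound.}
We apply \eqref{inner} to $\varphi$. Pairs $s<\tau\le t_1$ contribute nothing. For $s<t_1$, we have $\lambda(y(s))\lesssim\delta^{48}$, so $|v(s)|\lesssim\delta\Phi(s)$ by \eqref{vel}. By the last estimate in \eqref{potential}, the contribution of the pairs $s<t_1<\tau$ is therefore at most
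\[
C\delta\int_{t_1}^1\mu(\tau)(\tau-t_1)^\alpha\int_0^{t_1}\frac{\Phi(s)\rd s}{(\tau-s)^{2-\alpha}}\rd\tau\lessapprox\delta P .
\]
For $t_1<s<\tau$, we have $0\le\varphi(s)-\bar\varphi(s,\tau)\le\varphi(s)-\varphi(\tau)$ and, by \eqref{vel},
\[
|v(s)|\mu(\tau)\lesssim\lambda(y(s))p_y(s)H(\tau)+\delta\Phi(s)\mu(\tau)+\Lambda^3\Phi(s).
\]
The last two terms contribute $o(P)$ by Step 1 and \eqref{lowerorder}, and $\Lambda^3\|\varphi\|_1=o(P)$. Thus,
\begin{equation}\label{lower}
Q\doteq\iint K(s,\tau)\lambda(y(s))p_y(s)H(\tau)\rd s\rd\tau\ge cP .
\end{equation}

\emph{Step 4. Computation of $p_z(t_1)$.}
We have $p_z(t_1)=\int\varphi g_z\rd t$. Into the formula for $g_z$ in Proposition \ref{pr_struct}(iii), we substitute
\[
p_\xi(s)=\int_s^1k(\tau-s)g_\xi(\tau)\rd\tau,\qquad
\xi(\tau)=\xi^{t_1}(\tau)+\int_{t_1}^\tau k(\tau-s)v_\xi(s)\rd s .
\]
Since $|\xi^{t_1}|\le\delta^6$ and $|g_\xi|\lesssim\delta^6\mu$, the result is
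\[
p_z(t_1)=\iint K(s,\tau)\langle g_\xi(\tau),iv_\xi(s)\rangle\rd s\rd\tau+O(\delta^{12}P).
\]
By Proposition \ref{pr_struct}(iii), \eqref{vel}, and the relation $\langle ie^{iz(\tau)},ie^{iz(s)}\rangle=1+O(\omega(s,\tau))$,
\[
\langle g_\xi(\tau),iv_\xi(s)\rangle=\frac{\delta^9}{16}\Bigl(\lambda(y(s))p_y(s)H(\tau)+O\bigl(\omega(s,\tau)\Phi(s)\mu(\tau)\bigr)\Bigr).
\]
Using \eqref{phase}, we obtain $p_z(t_1)=\frac1{16}\delta^9(Q+o(P))$, and \eqref{lower} completes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{th_main} and Corollary \ref{cor_feedback}}\label{sub_proof}

\begin{proof}[Proof of Theorem \ref{th_main}]
Suppose that $u$ is bounded. If $|\hat x|<\delta^6$ on $[0,1]$, then $\rho\ge\frac12\Lambda^3-1$, contrary to \eqref{total}. So there is a first time $t_1\in(0,1]$ with $|\hat x(t_1)|=\delta^6$. Put $\mathbf n\doteq\delta^{-6}\hat x(t_1)$ and $P\doteq\Phi(t_1)$. The function $\langle\hat x(\cdot)-\hat x_0,\mathbf n\rangle$ attains its maximum over $[0,t_1]$ at $t_1$, and this maximum is at least $\delta^6/2$. By \eqref{extremum}, Proposition \ref{pr_struct}(iv), and \eqref{cone},
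\[
c\,\delta^6\le\langle\hat v(t_1),\mathbf n\rangle=-\delta^{37}G(x(t_1))e^{-\delta^{12}}p_z(t_1)+O(\delta^{48}P).
\]
As $|p_z(t_1)|\lesssim P$, this implies both $P\ge c\,\delta^{-31}$ and $p_z(t_1)\le C\delta^{11}P$. Lemma \ref{lem_sign} then gives $c\,\delta^9\le C\delta^{11}$, which is false for small $\delta$. We fix such a $\delta$ and choose $\eta$ so that \eqref{near2} holds. Every optimal process then has $\Sigma\ne\varnothing$.

By Theorem \ref{th_partial}, it remains to show that $0\notin\Sigma$. For small $\ell>0$, consider the competitor with $\tilde v\doteq\ey$ on $(0,\ell)$ and $\tilde v(t)\doteq v(t-\ell)$ on $(\ell,1)$. Its motion satisfies
\[
\tilde x(\tau+\ell)=x(\tau)+b(\tau)\ey,\qquad \ell k(\tau+\ell)\le b(\tau)\doteq\int_\tau^{\tau+\ell}k(s)\rd s\le1 .
\]
By Proposition \ref{pr_struct}(i), (ii) and the inequality $|\chi'|\le\chi$, we have $L(x+b\ey,v)\le L(x,v)-c_\delta b\chi(y)|v|^2$ for $b\in[0,1]$. Since $L$ is bounded below, optimality gives
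\[
\ell\int_0^{1-\ell}k(\tau+\ell)\chi(y(\tau))|v(\tau)|^2\rd\tau\le C_\delta\ell .
\]
Fatou's lemma and the last estimate in Proposition \ref{pr_struct}(ii) now show that $\int_0^1k(\tau)|g(\tau)|\rd\tau<\infty$. We have $|v|\lesssim|p|\le\I^*|g|$ and $\int_0^{\min\{\ell,\tau\}}k(\tau-s)\rd s\lesssim\ell k(\tau)$. Hence, $\int_0^\ell|v|\rd s\le C_\delta\ell$, and $0\notin\Sigma$ by Theorem \ref{th_partial}(i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_feedback}]
The first assertion follows from nondegeneracy and Theorem \ref{th_main}. For a process generated by $U$, put $N(t)\doteq\max_{[0,t]}|x|$. The operator $\I$ maps nonnegative nondecreasing functions to nondecreasing ones. So, for $t_*<1$, we have $N\le|x_0|+C\mu_U(t_*)\I(1+N)$ on $[0,t_*]$. By the fractional Gronwall inequality \cite[Lemma 6.19]{Di}, the generated controls are bounded on $[0,t_*]$ uniformly in $\vartheta$ and the partition. If they contained a minimizing sequence, Proposition \ref{pr_exist} would give an optimal control that is bounded on every $[0,t_*]$. This contradicts Theorem \ref{th_main}.
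\end{proof}

\section{Conclusion}\label{sec_concl}

For problem \eqref{system}, \eqref{cost} with bounded Lipschitz data, bounded optimal controls exist for all admissible data and dimensions if and only if $\alpha\ge1/2$. Below this order, analyticity, autonomy, and uniform invertibility of the control matrix do not prevent interior discontinuities of optimal motions. In the linear-quadratic theory, the order $1/2$ is tied to the terminal cost. In the nonlinear theory, it is a threshold for regularity inside the time interval.

The following questions are not settled here:

(i) the smallest state dimension in which an example as in Theorem \ref{th_main} exists;

(ii) the precise behaviour of the motions from Theorem \ref{th_main} near a singular time;

(iii) the sharpness of the dimension $1-2\alpha$ in Theorem \ref{th_partial};

(iv) an HJB theory for $\alpha<1/2$ that admits discontinuous histories.

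\appendix

\section{Proofs of Section \ref{sub_partial}}\label{app_A}

\begin{proof}[Proof of Theorem \ref{th_partial}]
The Lagrangian \eqref{lagr} satisfies
\[
c|v|^2-C\le L\le C(1+|v|^2),\qquad|L(t,x,v)-L(t,\tilde x,v)|\lesssim\min\{1,|x-\tilde x|\}(1+|v|^2).
\]
Put $\mu_0\doteq(1+|v|^2)\one_{[0,T]}$. Comparing $v$ with $v-v\one_{[a,b]}$, we obtain
\begin{equation}\label{delete}
\int_a^b\mu_0\rd\tau\lesssim b-a+\int_{\tau>b}\min\{1,|\I(v\one_{[a,b]})(\tau)|\}\,\mu_0(\tau)\rd\tau .
\end{equation}
For $t\in[0,T]$ and $\ell>0$, define
\[
E_\ell\doteq\int_{t-\ell}^{t+\ell}\mu_0\rd\tau,\qquad V_\ell\doteq\int_{t-\ell}^{t+\ell}|v|\rd\tau,\qquad
\Pi_\ell\doteq1+\int\max\{|\tau-t|,\ell\}^{\alpha-1}\mu_0(\tau)\rd\tau .
\]
These are continuous functions of $t$, and
\begin{equation}\label{Pi}
\Pi_{\ell/2}\le\Pi_\ell+2\ell^{\alpha-1}E_\ell,\qquad V_{2\ell}^2\le4\ell E_{2\ell}\lesssim\ell^{2-\alpha}\Pi_\ell .
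\end{equation}

\emph{Step 1. A reverse inequality.}
Let $\ell\le r<r'\le2\ell$. Apply \eqref{delete} to $[t-r,t+r]$, using the first entry of the minimum for $\tau\le t+r'$ and the second entry for $\tau>t+r'$. This gives
\[
E_r\le C_1(E_{r'}-E_r)+C_1\frac{\ell}{r'-r}(\ell+V_{2\ell}\Pi_\ell).
\]
With $\theta\doteq C_1/(C_1+1)$, it follows that $E_r\le\theta E_{r'}+\ell(r'-r)^{-1}(\ell+V_{2\ell}\Pi_\ell)$. Iterating along $r_j=(2-\zeta^j)\ell$, where $\zeta\in(\theta,1)$, we get
\begin{equation}\label{reverse}
E_\ell\lesssim\ell+V_{2\ell}\Pi_\ell .
\end{equation}

\emph{Step 2. A regularity criterion.}
We claim that
\begin{equation}\label{criterion}
E_\ell(t_0)=o\bigl(\ell^{1-\alpha}\Pi_\ell(t_0)\bigr)\ \text{ as }\ell\to0^+\qquad\Longrightarrow\qquad t_0\notin\Sigma .
\end{equation}
By \eqref{Pi} and \eqref{reverse}, for all $t$ and all $\ell\le1$,
\begin{equation}\label{recursion}
\Pi_{\ell/2}\le\Pi_\ell\bigl(1+C_2(\ell^\alpha\Pi_\ell)^{1/2}\bigr).
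\end{equation}
Choose $\eta_0>0$ with $1+C_2\eta_0^{1/2}\le2^{\alpha/2}$. Under the hypothesis of \eqref{criterion}, the first inequality in \eqref{Pi} gives $\Pi_{\ell/2}(t_0)\le(1+o(1))\Pi_\ell(t_0)$. Hence, $\ell_0^\alpha\Pi_{\ell_0}<\eta_0$ for some $\ell_0\le1$, first at $t_0$ and then, by continuity, in a neighbourhood of $t_0$. In this neighbourhood, induction in \eqref{recursion} gives $\ell_j^\alpha\Pi_{\ell_j}\le2^{-j\alpha/2}\eta_0$ for $\ell_j=2^{-j}\ell_0$. So the product of the factors in \eqref{recursion} converges, and $\Pi_\ell$ is bounded there by a number $N$ independent of $\ell$. Dividing \eqref{reverse} by $\ell$ and letting $\ell\to0^+$, we obtain $|v|^2\lesssim1+N|v|$ almost everywhere in the neighbourhood. This proves \eqref{criterion}.

\emph{Step 3. Assertions {\rm(i)} and {\rm(ii)}.}
Necessity in (i) is clear, and sufficiency follows from \eqref{reverse} and \eqref{criterion}. By the Cauchy--Schwarz inequality, the condition in (i) holds if $E_\ell(t_0)=o(\ell^{1-2\alpha})$. Since $\mu_0\in L_1$, this is true outside a set of zero $(1-2\alpha)$-dimensional Hausdorff measure \cite[Section 2.4.3]{EG}. It is also true at $T$, because $E_\ell(T)\lesssim\ell$ by \eqref{delete}.

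\emph{Step 4. Assertion {\rm(iii)}.}
If $t_0\notin\Sigma$, then $x_0+\I v$ is continuous near $t_0$. Conversely, suppose that $x$ is not discontinuous at $t_0\in(0,T)$, so that it has an essential limit $x_*$ there. Let $[a,b]\doteq[t_0-\ell,t_0+\ell]$. As $\ell\to0^+$, the probability densities $\mathcal P_a(t,\cdot)$ with $t\in(a,b]$ concentrate at $t_0$: for fixed $r\ge2\ell$, they are $O(\ell^\alpha(t_0-s)^{-1-\alpha})$ on $s<t_0-r$. By \eqref{poisson}, $x^a\to x_*$ uniformly on $(a,b]$. Therefore, the function $X\doteq\I(v\one_{[a,T]})$, which equals $x-x^a$ on $(a,b]$, satisfies $\|X\one_{[a,b]}\|_\infty=o(1)$. Applying \eqref{poisson} to $X$, we find that, uniformly in $\tau>b$,
\[
|\I(v\one_{[a,b]})(\tau)|=|X^b(\tau)|\le o(1)\int_a^b\mathcal P_b(\tau,s)\rd s\le o(1)\,\ell^{1-\alpha}(\tau-t_0)^{\alpha-1}.
\]
Now \eqref{delete} gives the hypothesis of \eqref{criterion}, and so $t_0\notin\Sigma$.
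\end{proof}

\section{Proofs of Section \ref{sub_constr}}\label{app_B}

\begin{proof}[Proof of Proposition \ref{pr_struct}]
We have $\frac14e^{-|y|}\le\sigma'(y)\le e^{-|y|}$ and $|\sigma''|\le\sigma'\le\sigma$. Hence,
\begin{gather*}
0<\lambda'\le\lambda,\qquad\lambda'\le C_\delta\chi,\qquad|\chi'|\le\delta\chi,\qquad e^{-|\hat x|}\lesssim\chi\le\tfrac14,\qquad\chi=\tfrac14+O(\beta).
\end{gather*}
Also, $|F|+|F_z|\lesssim1/\delta$ and $F_\xi=ie^{iz}+O(\beta)$. It follows that
\[
G=1+O(\delta),\qquad G_y=\delta^2\chi(1+O(\delta)),\qquad G_\xi=\delta^6\chi F_\xi,\qquad|G_z|\lesssim\delta^5\chi .
\]
Put $S\doteq\lambda|\hat p|^2+p_z^2$. Since $\lambda\ge\delta^{48}$, we have $|p_z||\hat p|\le\delta^{-24}S$ and $|p|^2\le\delta^{-48}S$. Collecting the last term of \eqref{h0} and the perturbation $h-h^\circ$ into a remainder $R$, we can write
\[
2H=G\bigl(S+2\delta^3\lambda\chi p_y\langle e^{iz},p_\xi\rangle\bigr)+R,\qquad|R|+|R_x|\lesssim\delta^7\chi S .
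\]
This gives the first relation in (i). The others follow from $2H=\langle v,h^{-1}v\rangle$, because $\lambda\le1+\delta^{48}$ everywhere and $\lambda\ge1$ for $y\ge2\Lambda$. Differentiation in $x$ gives
\[
2H_y=(1+O(\delta))(\delta^2\chi S+\lambda'|\hat p|^2),\qquad
2H_\xi=\delta^6\chi S\,(F_\xi+O(\delta)),\qquad|H_z|\lesssim\delta^3\chi S .
\]
Furthermore, $-q^\circ_y=\Lambda^3\sigma'(y-\Lambda)\ge\frac14\delta^{48}e^{-|y|}$. By \eqref{near2}, we get
\[
0<-q_y\lesssim\Lambda^3,\qquad|q_\xi|+|q_z|\lesssim\min\{\delta^{60},\delta^{12}|q_y|\}.
\]
These estimates imply (ii) and the first relation in (iii).

The form \eqref{h0} and the function $q^\circ$ are invariant under the transformations $(\xi,z,p_\xi)\mapsto(e^{i\theta}\xi,z+\theta,e^{i\theta}p_\xi)$. Differentiating at $\theta=0$, we obtain, for the unperturbed data,
\[
g_z+\langle g_\xi,i\xi\rangle+\langle v_\xi,ip_\xi\rangle=0 .
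\]
The left-hand side is linear in $(h,q)$. By \eqref{near2}, the perturbation changes it by at most
\[
C\delta^{60}(1+|\xi|)e^{-|\hat x|}(1+|p|^2)\lesssim\delta^{12}\mu .
\]
Since $\langle v_\xi,ip_\xi\rangle=-\langle p_\xi,iv_\xi\rangle$, this proves the second relation in (iii). Finally, (iv) is obtained by differentiating \eqref{h0} in $p$ and using \eqref{near2}.
\end{proof}

\section{Auxiliary statements}\label{app_C}

\begin{proof}[Proof of \eqref{poisson} and \eqref{extremum}]
Recall that $\int_0^\infty\zeta^{\alpha-1}(1+\zeta)^{-1}\rd\zeta=\pi/\sin\pi\alpha$. For $r<a<t$, the substitutions $\zeta=\frac{t-a}{a-s}$ and $\zeta=\frac{(s-r)(t-a)}{(a-s)(t-r)}$ give, respectively,
\[
\int_{-\infty}^a\mathcal P_a(t,s)\rd s=1,\qquad\int_r^a\mathcal P_a(t,s)k(s-r)\rd s=k(t-r).
\]
Formula \eqref{poisson} follows by Fubini's theorem. Under the assumptions of \eqref{extremum}, it yields, for $a\in(0,t_1)$,
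\[
\int_a^{t_1}k(t_1-s)v(s)\rd s=X(t_1)-X^a(t_1)\ge X(t_1)\int_{-\infty}^0\mathcal P_a(t_1,s)\rd s .
\]
Dividing by $(t_1-a)^\alpha$ and letting $a\to t_1^-$, we get $v(t_1)/\Gamma(\alpha+1)\ge X(t_1)t_1^{-\alpha}\sin(\pi\alpha)/(\pi\alpha)$, which is \eqref{extremum}.
\end{proof}

\begin{proposition}\label{pr_gronwall}
Let $r,s,\gamma\in[1,\infty)$ satisfy $1/s=1/r+1/\gamma$, and let $\I\colon L_s\to L_r$ have norm at most $N$. If nonnegative functions $X\in L_r$, $a\in L_\gamma$, and $b\in L_s$ satisfy $X\le\I(aX+b)$, then $\|X\|_r\le C\|b\|_s$, where $C$ depends only on $\gamma$, $N$, and an upper bound for $\|a\|_\gamma$.
\end{proposition}

\begin{proof}
Split $[0,T]$ into at most $1+(2N\|a\|_\gamma)^\gamma$ intervals $[t_{j-1},t_j]$, with $t_0=0$, on each of which the $L_\gamma$ norm of $a$ is at most $1/(2N)$. Put $A_j\doteq\|X\one_{[0,t_j]}\|_r$. Since $\I$ is causal, H\"older's inequality gives
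\[
A_j\le\tfrac12A_j+N\|a\|_\gamma A_{j-1}+N\|b\|_s .
\]
The assertion follows by induction from $A_0=0$.
\end{proof}

\end{document}
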